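# Waiting Longer than the Regret in Adversarial MDPs: Optimal Rates with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

The first $\sqrt{SAK}$ regret bound for adversarial MDPs (AMDPs) with unknown transitions and bandit feedback evaluates a state-action pair by waiting until later episodes revisit it (Kulkarni et al., 2026). The policy must stay nearly constant during the wait. Hence no wait can be longer than the regret, and rarer pairs are abandoned. We ask whether this limit is real. It matters in infinite state spaces: if the states of rank $n$ or higher are reached with probability at most $1/n$, existing bounds give only $K^{2/3}$ regret.

We remove the limit by showing that a no-regret learner rarely needs to change its policy by a constant factor. Each oscillation can be turned into negative regret, which then pays for a smaller learning rate. We obtain:

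- An experts algorithm with $O(\sqrt K\log A)$ regret whose probabilities change by a factor $e^{\epsilon}$ only $O(\epsilon^{-2}\log A\log K)$ times, each change counted with the mass of its action. Exponential weights makes $\Omega(\sqrt K)$ such changes. For two experts our count is optimal.
- The minimax regret of countable-state AMDPs under any known tail bound $m$, up to $\mathrm{poly}(H)$ and logarithmic factors: $\max_n\min\{m(n)K,\sqrt{n\,m(n)AK}\}$. It is the same whether or not the transitions are known. In the example above it is $\sqrt{AK}$.

## 1 Introduction

In an episodic AMDP (Even-Dar et al., 2009), an agent plays $K$ episodes of $H$ steps with $A$ actions. The transition is fixed, and an adversary picks new losses for each episode. With $S$ states, unknown transitions and bandit feedback, the optimal regret is now known to scale as $\sqrt{SAK}$.

Kulkarni et al. (2026) first obtained this rate by *introducing feedback delays*. A loss observed at a pair $z$ is fed to the learner in every episode until $z$ is revisited, so the waiting time plays the role of an importance weight. Rejection sampling corrects for policy changes during the wait, provided that likelihood ratios stay bounded.

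This proviso caps the wait. Suppose a learner with two actions keeps its probabilities within a factor $2$ over every $W$ consecutive episodes. Punishing its initially more likely action gives regret at least $W/4$. So a pair visited less than once per "regret-many" episodes cannot be evaluated in this way. Kulkarni et al. leave such pairs unestimated, which is harmless when $S$ is fixed.

It is not harmless in a queue, an inventory, or any system whose state has a heavy tail. Number the states, and suppose every policy reaches a number $\ge n$ with probability at most $1/n$. Dropping the states beyond $n$ and applying a $\sqrt{SAK}$ bound gives regret $\sqrt{nAK}+K/n$, which is of order $K^{2/3}$ at best. To reach even $K^{0.51}$, the agent may have to learn at states that she sees once in $K^{0.98}$ episodes, while reacting at the initial state within $K^{0.51}$ episodes. This leads to our question:

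> *Can the introduced delay be much longer than the regret, so that every state is learned on its own time scale?*

### 1.1 Key Insight: Paying for Oscillations

The answer is yes. A learner must be *able* to move within $\sqrt K$ episodes, but it does not have to move *often*. We use two ideas.

1. **Few large moves.** Losses that swing the policy back and forth contain short trends. A learner that overreacts to a trend and then takes back half of its move earns negative regret. After a few swings it has earned enough to halve its learning rate. It therefore stays close to an *anchor* that is renewed only logarithmically often.
2. **Monotone visit rates.** A rare state accepts only those trajectories along which no anchor has recently changed. By rejection sampling towards the anchors, its rate of accepted visits can then only decrease. This monotonicity suffices for waiting times to act as importance weights. The rejected trajectories are charged as a loss, and few renewals make this charge small.

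**Table 1.** Dependence of the regret on $K$ when states numbered $\ge n$ are reached with probability at most $n^{-\beta}$.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Truncation and a $\sqrt{SAK}$ bound | $K^{\frac{1+\beta}{1+2\beta}}$ | $K^{2/3}$ | $K^{\frac{1+\beta}{1+2\beta}}$ |
| **Theorem 5.2** | $K^{\frac1{1+\beta}}$ | $\sqrt K$ | $\sqrt K$ |
| **Lower bound, known transitions (Theorem 5.4)** | $K^{\frac1{1+\beta}}$ | $\sqrt K$ | $\sqrt K$ |

Our results are as follows.

1. For prediction with expert advice, we bound the renewals by $O(\epsilon^{-2}\log A\log K)$ (Theorem 4.1), and show that $\epsilon^{-2}\log K$ is necessary (Theorem 4.2).
2. For AMDPs, we give a polynomial-time, model-free algorithm in which every state has its own time scale (Theorem 5.1). Its guarantee holds with high probability against adaptive adversaries.
3. This algorithm attains the minimax rate for every tail bound (Theorems 5.2 and 5.4). Its exponent of $K$ is smaller than the one obtained by truncation for every power law (Table 1).

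The algorithm needs to know the tail bound. It does not improve the worst-case dependence on $H$ in finite AMDPs.

### 1.2 Related Work

**Learning in Tabular AMDPs.** Zimin and Neu (2013) settled the case of known transitions. For unknown transitions, Jin et al. (2020) and Luo et al. (2021) obtained bounds linear in $S$, and Kulkarni et al. (2026) obtained $\widetilde O(H^{5/2}\sqrt{SAK}+H^4S^2A)$. Levy et al. (2026) improved this to $\widetilde O(H^{7/4}\sqrt{SAK})$ without a model. Li and Tsuchiya (2026) and Zhang (2026) reached $\widetilde O(H\sqrt{SAK})$ plus additive terms polynomial in $S$.

Our rejection step and the feeding of a return during the wait come from Kulkarni et al., who build on Geometric Resampling (Neu and Bartók, 2016). Like Levy et al., we use state-dependent blocks and cut returns at unestimated pairs, as in R-max (Brafman and Tennenholtz, 2002). Both of these papers give up on states rarer than a common threshold set by the learning rate. Li and Tsuchiya also keep a reference policy, but it changes at the pace of their learning rate.

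**Learning Each State at Its Own Rate.** With known transitions, bounds in terms of square roots of visitation probabilities follow from Tsallis regularization (Jin and Luo, 2020) or state-dependent learning rates (Dann et al., 2023). The data-dependent bounds for unknown transitions retain a polynomial dependence on $S$ (Li et al., 2026). Grosof et al. (2024) use state-dependent step sizes in infinite queueing MDPs with fixed losses. We know of no earlier minimax rate for AMDPs under tail conditions on the state.

**Learning with Few Changes.** Work on switching budgets counts every change of decision. About $\sqrt K$ switches are then needed for $\sqrt K$ regret against oblivious adversaries (Geulen et al., 2010; Altschuler and Talwar, 2018), and linearly many against adaptive ones (Chen et al., 2020). We count only changes by a constant factor. Our update is Prod (Cesa-Bianchi et al., 2007) with an added averaging step. Negative movement terms are familiar from optimistic learning (Syrgkanis et al., 2015), and Qian and Wei (2026) spend negative regret on exploration. One phase of our lower bound resembles the threshold adversary of Chen et al.

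## 2 Preliminaries

**Notation.** We assume $K,A\ge2$. For a finite sequence, $\mathrm{TV}(c)=\sum_k|c_{k+1}-c_k|$. The notation $\widetilde O$ hides logarithms of $H,A,K,1/\delta$.

### 2.1 Episodic Adversarial MDPs

The states form disjoint countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. An unknown transition $P$ leads from each layer to the next. We write $z=(s,a)$ for a state-action pair.

Let $\mathcal F_k$ be the history of the first $k$ episodes, including all random coins, and let $\mathbb E_{k}=\mathbb E[\cdot\mid\mathcal F_k]$. In episode $k$, the agent picks a Markov policy $\pi_k$ and the adversary picks losses $\ell_k(z)\in[0,1]$. Both are $\mathcal F_{k-1}$-measurable. The agent sees her trajectory $z_1,\dots,z_H$, with $z_h=(s_h,a_h)$, and the losses on it.

Let $V_k^\pi$ be the expected total loss of policy $\pi$ under $\ell_k$. The regret is
$$\mathcal R_K=\sum_kV_k^{\pi_k}-\min_\pi\sum_kV_k^\pi .$$
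A deterministic policy $\pi^\star$ attains the minimum. We write $a^\star(s)$ for its action at $s$, and $q^\star(s)$ for its probability of visiting $s$.

### 2.2 Tail Envelopes

Each state has a known label $|s|\in\{1,2,\dots\}$. Labels are distinct within a layer, and $|s_1|=1$.

**Definition 2.1.** A non-increasing function $m\ge0$ with $m(1)=1$ is a *tail envelope* of $P$ if $\Pr_\pi[\max_h|s_h|\ge n]\le m(n)$ for all $\pi$ and $n$. Its complexity is
$$\Psi=\max_{n\ge1}\min\Bigl\{m(n)K,\ \sqrt{n\,m(n)AK}\Bigr\}.$$

For $m(n)=n^{-\beta}$ and $K\ge A$, $\Psi$ is of order $\sqrt{AK}$ if $\beta\ge1$, and $A^{\beta/(1+\beta)}K^{1/(1+\beta)}$ if $\beta<1$. For $m(n)=\mathbb 1[n\le N]$, it is $\min\{K,\sqrt{NAK}\}$.

### 2.3 Anchored Experts Algorithms

In round $k$, an experts algorithm outputs a distribution $\pi_k$ over the actions and then sees $g_k\in[0,1]^A$. Its regret is $\max_a\sum_k(\langle\pi_k,g_k\rangle-g_k(a))$.

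**Definition 2.2.** The algorithm is *$\epsilon$-anchored* if it also outputs *anchors* $\rho_k$ with $\rho_k(a)\le\pi_k(a)\le e^\epsilon\rho_k(a)$. Action $a$ is *renewed* in round $k$ if $k=1$ or $\rho_k(a)\ne\rho_{k-1}(a)$. The *renewal mass* is
$$M=\sum_{k,a}\rho_k(a)\,\mathbb 1[a\text{ is renewed in round }k].$$

For two actions and a small constant $\epsilon$, exponential weights with rate $1/\sqrt K$ has $M=\Omega(\sqrt K)$ under any choice of anchors. It suffices to alternate the better action every $\sqrt K$ rounds.

## 3 Technical Overview: Paying for Oscillations

### 3.1 Few Renewals for Experts: Merging and Restarts

Give each action two weights. The weight $u(a)$ follows a multiplicative update and determines the play. The weight $v(a)$ stays fixed and determines the anchor. When they drift apart by a factor $e^{\Theta(\epsilon)}$, replace both by their geometric mean.

The product $u(a)v(a)$ records the regret against $a$, and merging does not change it. The total $\sum_a(u(a)+v(a))$ bounds all these products, and merging *decreases* it. So after renewal mass $O(\epsilon^{-2}\log A)$, the regret against every action is negative by a multiple of the inverse learning rate. This pays for a restart with half the rate. Regret cannot fall below $-K$, so there are at most $\log_2K$ restarts.

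**Theorem 3.1 (Informal version of Theorems 4.1 and 4.2).** *For two experts and $\epsilon$ not too small, the least renewal mass compatible with $O(\sqrt K)$ regret is $\Theta(\epsilon^{-2}\log K)$.*

### 3.2 Long Delays in AMDPs: Holding and Penalizing

**Holding the last return.** Let a pair keep its last accepted return $x_k$. Suppose a visit is accepted with probability $\mu_k$, and a fresh return has mean $y_k$. Then
$$y_k-x_k=\mathbb E_{k-1}[x_{k+1}-x_k]/\mu_k .$$
By summation by parts, the cumulative error of $x_k$ is governed by $\mathrm{TV}(1/\mu)$. If $\mu_k$ is non-increasing, this is at most one waiting time, however long the period. We obtain monotonicity within blocks of $W(s)$ episodes by rejecting every trajectory that uses an anchor renewed during the block.

**Penalizing rejected trajectories.** Until a pair has waited long enough, we treat it optimistically. This would lure the agent to it along trajectories from which it cannot learn, so those trajectories receive the maximal loss instead.

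One renewal affects the states with block length $W$ for at most $W$ episodes. With $W(s)\approx\Psi/m(|s|)$, such states are reached with probability at most about $\Psi/W$. A renewal thus costs $\widetilde O(\Psi)$, ignoring $H$. This is too much for $\sqrt K$ renewals, but not for logarithmically many.

**Theorem 3.2 (Informal version of Theorems 5.2 and 5.4).** *For every tail envelope, the minimax regret is $\Psi$, up to $\mathrm{poly}(H)$ and logarithmic factors.*

## 4 Attaining $O(\log K)$ Renewals for Experts

**Algorithm 1: Prod with Merging**

*Input:* $\epsilon\in(0,1]$ and an integer $W\ge\sqrt K$. Set $\gamma=\epsilon/5$, $\Gamma=1+2\log A$, $\eta=1/(30W)$ and $u\equiv v\equiv1/A$. Throughout, $\Xi$ denotes the current value of $\frac12\sum_a(u(a)+v(a))$.

In each round $k$:

1. Let $D$ be the smallest integer power of $e^{-\gamma}$ with $D\ge\Xi$. Output $\pi_k=u/\sum_au(a)$ and $\rho_k=e^{-2\gamma}v/D$.
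2. Receive $g_k$. Multiply each $u(a)$ by $1+\eta r_k(a)$, where $r_k(a)=\langle\pi_k,g_k\rangle-g_k(a)$.
3. *Merge* each $a$ with $|\log(u(a)/v(a))|>\gamma$: set both weights to $\sqrt{u(a)v(a)}$.
4. If $\Xi<e^{-3\Gamma/2}$, *restart*: set $u\equiv v\equiv1/A$ and halve $\eta$.

**Theorem 4.1.** *Algorithm 1 is $\epsilon$-anchored. On every loss sequence:*

- *(a) its regret is at most $30\Gamma W$, and it restarts at most $\log_2K$ times;*
- *(b) $M\le675\,\Gamma\epsilon^{-2}(1+\log_2K)$;*
- *(c) over at most $W$ consecutive rounds not separated by a restart, $\mathrm{TV}(\log\pi_k(a))\le\log2$ for every $a$.*

**Theorem 4.2.** *Let $A=2$, $\epsilon\le1/4$ and $R\ge1$. Every deterministic $\epsilon$-anchored algorithm with regret at most $R$ on all loss sequences has, on some sequence,*
$$M\ge\frac16\Bigl\lfloor\frac1{16\epsilon^2}\Bigr\rfloor\Bigl\lfloor\log_8\frac{\epsilon K}R\Bigr\rfloor .$$

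The two bounds match for $R=\Theta(\sqrt K)$ and $\epsilon\ge K^{-1/4}$. Both are proved in Appendix A.

## 5 Attaining $\widetilde O(H^4\Psi)$ Regret for AMDPs

The algorithm takes a finite nonempty set $\mathcal X$ of *active* states, and an integer $W(s)\in[\sqrt K,K]$ for each of them. Let
$$B=3H+3,\qquad\iota=\lceil\log_2(3|\mathcal X|AK/\delta)\rceil .$$
Each active state runs Algorithm 1 with $\epsilon=1/H$ and $W=W(s)$. This defines $\pi_k(z)=\pi_k(a\mid s)$ and $\rho_k(z)$. Inactive states have $\pi_k(z)=\rho_k(z)=1/A$ and, by convention, $W(s)=0$.

**Blocks and settled segments.** Each active state $s$ cuts the episodes into consecutive *blocks* of length $W(s)$. Consider a segment $z_i,\dots,z_h$ of a trajectory, with $s_h$ active. It is *settled* in episode $k$ if the anchors of all its pairs have been constant from the first episode of the current block of $s_h$ through episode $k$.

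**Open and closed pairs.** In each of its blocks, a pair $z$ at an active state goes through phases with *patience* $\Lambda=1,2,4,\dots$. In a phase, $z$ is first *closed* for $28\iota B\Lambda$ episodes. It is then *open* until $\Lambda$ consecutive open episodes pass in which it is not accepted (step 3 below). The end of the block cuts this schedule short. Pairs at inactive states are always open. Let $o_k(z)=1$ if $z$ is open in episode $k$, and $o_k(z)=0$ otherwise.

**Returns.** For the trajectory of episode $k$ and a layer $h$, let $h^\dagger$ be the first layer $\ge h$ with a closed pair, or $H+1$ if there is none. Set $G_{H+1}=0$ and
$$G_h=\begin{cases}3H&\text{if }h^\dagger\le H\text{ and }z_h,\dots,z_{h^\dagger}\text{ is not settled},\\[2pt] \sum_{i=h}^{h^\dagger-1}(2+\ell_k(z_i))&\text{otherwise,}\end{cases}\qquad Y_h=2+\ell_k(z_h)+G_{h+1}.\tag{1}$$
Thus $G_h\in[0,3H]$ and $Y_h\in[2,B]$. The shift by $2$ makes a closed pair look strictly better than it is.

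**Algorithm 2: Policy Optimization with Held Returns**

Set $x_1\equiv0$. In each episode $k$:

1. For each pair at an active state, let $g_k(z)=x_k(z)$ if $z$ is open and $g_k(z)=1$ if it is closed.
2. Play $\pi_k$ and compute the returns (1).
3. For each $h$ such that $s_h$ is active and $z_1,\dots,z_h$ is settled, *accept* $z_h$ with probability $\prod_{i\le h}\rho_k(z_i)/\pi_k(z_i)$, using a fresh coin.
4. Set $x_{k+1}(z_h)=Y_h$ for the accepted pairs, and $x_{k+1}(z)=x_k(z)$ for all others.
5. Give the loss $g_k(s,\cdot)/B$ to the copy of Algorithm 1 at each active state $s$.

An episode takes $O(|\mathcal X|A+H^2)$ arithmetic operations. To state the guarantee, let
$$\tau(j)=\sup_\pi\Pr_\pi\bigl[\max_hW(s_h)>j\bigr],\qquad T=\sum_{j\ge0}\tau(j),\qquad p_{\rm out}=\sup_\pi\Pr_\pi[\exists h:\ s_h\notin\mathcal X].$$

**Theorem 5.1.** *For every transition and adversary, Algorithm 2 ensures, with probability at least $1-\delta$,*
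$$\mathcal R_K=O\Bigl(H^4\iota^2\,T+H^2\iota^3\sum_{s\in\mathcal X}\frac{AK}{W(s)}+H^2Kp_{\rm out}\Bigr).$$

The longest block does not enter this bound directly. Each block length is weighted by the probability of reaching a state that uses it.

**Theorem 5.2.** *Let $m$ be a tail envelope of $P$. Take $\mathcal X=\{s:m(|s|)K>\Psi\}$ and $W(s)=\lceil\Psi/m(|s|)\rceil$. Then $|\mathcal X|\le HK$ and, with probability at least $1-\delta$,*
$$\mathcal R_K=O\bigl(H^4\Psi\log^4(HAK/\delta)\bigr).$$

If $\mathcal X$ is empty, then $\Psi=K$ and any policy satisfies this bound. Theorem 5.1 also applies to an individual transition, for which one number per state is enough information.

**Corollary 5.3.** *In a finite AMDP with all states reachable, let $\bar q$ maximize $\sum_s\sqrt{q(s)}$ over the visitation probabilities $q$ of all policies, with maximum $\Phi$. An agent that knows only $\bar q$ can ensure $\mathcal R_K=\widetilde O(H^4\Phi\sqrt{AK})$ with probability at least $1-\delta$.*

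**Theorem 5.4.** *Let $H\ge2$, and let every layer after the first contain all labels. For every $m$ there is a transition with envelope $m$ such that every algorithm, even one that knows the transition, has $\mathbb E[\mathcal R_K]\ge\Psi/24$ on some fixed loss sequence.*

*Proof sketch of Theorem 5.1.* We split the regret into four terms. LOCAL is the regret of the copies of Algorithm 1. BIAS is the error of the held returns, and it is paid for by the closed period that precedes each open one. OPTIMISM counts accepted visits to closed pairs; these are few, because a pair is closed again only after a long gap. PENALTY is the charge for unsettled segments, and it is proportional to $M$. The full proofs are in Appendix B. ∎

## 6 Conclusion and Future Directions

A no-regret learner can stay within a constant factor of anchors that rarely change. This allows introduced delays far longer than the regret, and it shows that unknown transitions do not change the minimax rate under any tail envelope. Three questions remain.

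- *Can the envelope be learned online?* The penalty at a state depends on where the agent's own policy would lead from it, even if she rarely visits that state. We do not know how to control this without prior information.
- *What is the right dependence on $H$?* A factor $H^2$ in our bound comes from anchoring at accuracy $1/H$.
- *Where else do few renewals help?* Any method that needs many samples from one policy while competing with an adversary is a candidate.

# Supplementary Materials

## A Proofs for Experts

### A.1 Proof of Theorem 4.1

A *stage* is the set of rounds between two restarts. Let $U=\sum_au(a)$. A subscript $k$ denotes the value at the start of round $k$. Step 2 preserves $U$, because $\sum_a\pi_k(a)r_k(a)=0$. Merging can only decrease $\Xi$. Hence $\Xi\le1$, and $\Xi$ is non-increasing within a stage.

**Anchors.** At the start of a round, $u(a)/v(a)\in[e^{-\gamma},e^\gamma]$ for all $a$. Hence $\Xi/U\in[e^{-\gamma},e^\gamma]$. Also $D/\Xi\in[1,e^\gamma]$. Therefore
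$$\frac{\pi_k(a)}{\rho_k(a)}=e^{2\gamma}\cdot\frac{u(a)}{v(a)}\cdot\frac\Xi U\cdot\frac D\Xi\in[1,e^{5\gamma}].$$

**Part (a).** Fix $a$. Let $R$ be the sum of $r_k(a)$ over the rounds played so far in a stage with rate $\eta$. Merging preserves $u(a)v(a)$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Since $\sqrt{u(a)v(a)}\le\Xi$,
$$2\log\Xi\ge\log(u(a)v(a))\ge-2\log A+\eta R-\eta^2K .$$
As $\eta^2K\le1$, we get $R\le(\Gamma+2\log\Xi)/\eta$.

So any stage contributes at most $\Gamma/\eta$, and a stage that ends in a restart contributes at most $-2\Gamma/\eta$. If there is no restart, the total is at most $30\Gamma W$. Otherwise the last completed stage cancels the final one, and the total is at most $0$.

The $i$-th stage has $1/\eta=30W2^{i-1}$. If it ends in a restart, then $2\Gamma/\eta\le-R\le K$, so $2^i\le K$.

**Part (b).** Let rounds $k$ and $k+1$ be in the same stage. An action is renewed in round $k+1$ only if it was merged in round $k$ or $D$ changed. Merging $a$ at log-ratio $\xi$ decreases $\Xi$ by
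$$\sqrt{u(a)v(a)}\,\bigl(\cosh(\xi/2)-1\bigr)\ge v_{k+1}(a)\,\gamma^2/8 .$$
We have $\rho_{k+1}\le v_{k+1}/\Xi_{k+1}$ and $\sum_a\rho_{k+1}(a)\le1$. So the merged actions have total anchor mass at most
$$\min\Bigl\{1,\frac8{\gamma^2}\Bigl(\frac{\Xi_k}{\Xi_{k+1}}-1\Bigr)\Bigr\}\le\frac{16}{\gamma^2}\log\frac{\Xi_k}{\Xi_{k+1}} .$$
Since $\Xi_k\ge e^{-3\Gamma/2}$, these terms sum to at most $24\Gamma/\gamma^2$ in a stage. The number $D$ changes at most $3\Gamma/(2\gamma)$ times in a stage. Each such change, and the first round of the stage, adds at most $1$. A stage thus adds at most $27\Gamma/\gamma^2=675\,\Gamma/\epsilon^2$.

**Part (c).** Over these rounds, step 2 moves $\log u(a)$ by at most $2\eta W\le1/15$ in total. A merge moves $\log u(a)$ by $|\xi|/2$ and resets $\xi$ to $0$. So all merges together move it by at most $(\gamma+1/15)/2\le2/15$. Hence $\mathrm{TV}(\log u_k(a))\le1/5$ for every $a$.

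It follows that $\pi_k\le e^{2/5}\pi_t$, where $t$ is the first of the rounds. By convexity of log-sum-exp,
$$|\log U_{k+1}-\log U_k|\le\sum_a\max\{\pi_k(a),\pi_{k+1}(a)\}\,|\log u_{k+1}(a)-\log u_k(a)| .$$
So $\mathrm{TV}(\log U_k)\le e^{2/5}/5$, and $\mathrm{TV}(\log\pi_k(a))\le(1+e^{2/5})/5<\log2$. ∎

### A.2 Proof of Theorem 4.2

The adversary plays $g_k=(\frac{1-\sigma_k}2,\frac{1+\sigma_k}2)$ with $\sigma_k=\pm1$. Let $\theta_k=\pi_k(1)-\pi_k(2)$, and let $\Sigma$ and $Z$ be the running sums of $\sigma_k$ and $\theta_k\sigma_k$. The regret so far is $(|\Sigma|-Z)/2$. Any prefix can be padded with zero losses, so at all times
$$|\Sigma|-Z\le2R.\tag{2}$$

**Windows.** A window starts in a round $t$, fixes an action $a$ with $\pi_t(a)\ge1/2$, and lasts while $\rho_k(a)$ is unchanged. The next window starts in the round $t'$ in which it changes. Within a window, $|\theta_k-\theta_t|\le2\epsilon$.

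Each completed window yields renewal mass at least $1/6$ in the rounds $(t,t']$. Indeed, if $\pi_{t'}(a)\ge1/4$, then $\rho_{t'}(a)\ge e^{-\epsilon}/4\ge1/6$. Otherwise the other action has anchor above $\frac34e^{-\epsilon}>\frac12$ in round $t'$, and at most $\frac12$ in round $t$. So its last renewal lies in $(t,t']$ and has mass above $\frac12$.

**Phases.** A phase consists of $n=\lfloor1/(16\epsilon^2)\rfloor$ windows. It uses an integer $\Delta\ge4(2R+|\Sigma_0|+Z_0)$, where $\Sigma_0,Z_0$ are the values at its start. Let $d=\Sigma-\Sigma_0$ and $\zeta=Z-Z_0$. By (2), throughout the phase,
$$\zeta\ge|d|-\Delta/4.\tag{3}$$

At the start $t$ of a window, the adversary picks a sign $\sigma$ with $\sigma\theta_t\le\sigma d/\Delta$, and keeps it for the whole window. If $l$ rounds of the window take $d$ to $d'$, they increase $\zeta$ by at most
$$\frac{l\sigma d}\Delta+2\epsilon l=\frac{d'^2-d^2-l^2}{2\Delta}+2\epsilon l .$$
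Let $L$ be the number of rounds elapsed in the phase, and $x=\epsilon L/\Delta$. By Cauchy–Schwarz, $\sum l^2\ge L^2/n\ge16\epsilon^2L^2$. Hence
$$\zeta\le\frac{d^2}{2\Delta}+\Delta(2x-8x^2)\le\frac{d^2}{2\Delta}+\frac\Delta8.\tag{4}$$

If $|d|=\Delta$, then (3) and (4) give $\frac34\Delta\le\frac58\Delta$, which is false. Since $d$ moves in unit steps, $|d|<\Delta$ throughout. Then $d^2/(2\Delta)\le|d|$, and (3) and (4) give $2x-8x^2\ge-1/4$. So $x<1/2$, and the phase lasts fewer than $\Delta/(2\epsilon)$ rounds.

At its end, $2R+|\Sigma|+Z\le\Delta/4+\Delta+5\Delta/8\le2\Delta$. So the next phase can use $8\Delta$. Starting from $\Delta=\lceil8R\rceil\le9R$, the first $J$ phases last fewer than $8^JR/\epsilon$ rounds. For $J=\lfloor\log_8(\epsilon K/R)\rfloor$ they are all completed, which gives $nJ$ completed windows. ∎

## B Proofs for AMDPs

### B.1 Estimates and Good Events

For $s\in\mathcal S_h$, let $\widetilde V_k(s)\in[0,3H]$ be the mean of $G_h$ over a trajectory of $\pi_k$ started at $s$, using the losses, anchors and statuses of episode $k$. This is well defined because $G_h$ depends only on $z_h,\dots,z_H$. Let
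$$y_k(z)=2+\ell_k(z)+\sum_{s'}P(s'\mid z)\widetilde V_k(s')\in[2,B],$$
with no sum in the last layer. Let $\mu_k(z)$ be the probability, given $\mathcal F_{k-1}$, that $z$ is accepted in episode $k$. All of $\widetilde V_k,y_k,\mu_k,x_k,o_k$ are $\mathcal F_{k-1}$-measurable.

**Lemma B.1.** *For every pair $z$ at an active state $s$:*

- *(i) $\mu_k(z)$ is non-increasing within each block of $s$;*
- *(ii) episode $k$ reaches $z$ by a settled prefix with conditional probability at most $e\mu_k(z)$;*
- *(iii) $\mathbb E_{k-1}[x_{k+1}(z)-x_k(z)]=\mu_k(z)(y_k(z)-x_k(z))$.*

*Proof.* The acceptance probability cancels the factors $\pi_k$. So
$$\mu_k(z)=\sum_{\substack{z_1,\dots,z_h=z\\ \text{settled in episode }k}}\ \prod_{i\le h}\rho_k(z_i)\prod_{i<h}P(s_{i+1}\mid z_i).$$
Within a block, the set of settled prefixes can only shrink, and the summand of a settled prefix is constant. This proves (i). Part (ii) holds because each of the at most $H$ ratios $\rho_k/\pi_k$ is at least $e^{-1/H}$.

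Acceptance depends only on the prefix and a coin, while $Y_h$ depends only on $z_h,\dots,z_H$. By the Markov property, $Y_h$ has mean $y_k(z)$ given that $z$ is accepted. This proves (iii). ∎

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $c$ with probability at most $1/c$.

**Lemma B.2.** *Except with probability $2|\mathcal X|AK2^{-\iota}$, the following hold for every pair $z$ at an active state.*

- *(E1) Every run of consecutive episodes in which $z$ is not accepted has $\sum_k\mu_k(z)\le\iota$.*
- *(E2) Every open period of $z$ with patience $\Lambda$ has at most $\iota\Lambda$ episodes with $\mu_k(z)<1/(2\Lambda)$.*

*Proof.* Fix $z$ and an episode $t$. Since $(1-\mu)e^\mu\le1$, the products $\prod_{k=t}^{t'}\mathbb 1[z\text{ not accepted in }k]\,e^{\mu_k(z)}$ form a supermartingale in $t'$. So (E1) fails for a run starting at $t$ with probability at most $e^{-\iota}$.

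For (E2), suppose that $z$ is open in episode $t$ with patience $\Lambda$, and $\mu_t(z)<1/(2\Lambda)$. If this open period still contains episode $t+\iota\Lambda$, then each of the $\iota$ consecutive groups of $\Lambda$ episodes starting at $t$ contains an acceptance. By Lemma B.1(i), each group does so with conditional probability at most $1/2$. So this has probability at most $2^{-\iota}$. A union bound over $z$ and $t$ completes the proof. ∎

### B.2 Proof of Main Theorem

This subsection proves Theorem 5.1 from Lemmas B.3–B.5 below.

**The agent's loss.** Every trajectory satisfies
$$\sum_h(2+\ell_k(z_h))\le G_1+3H\cdot\mathbb 1[\text{some closed }z_h\text{ has a settled prefix}].$$
Indeed, if no pair is closed, $G_1$ equals the left side. If the first closed pair has an unsettled prefix, $G_1=3H$. Otherwise the indicator is $1$. By Lemma B.1(ii),
$$V_k^{\pi_k}+2H\le\widetilde V_k(s_1)+3eH\sum_z\mu_k(z)(1-o_k(z)),\tag{5}$$
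where $z$ ranges over the pairs at active states.

**The comparator's loss.** Telescoping along a trajectory of $\pi^\star$ gives
$$\widetilde V_k(s_1)-V_k^{\pi^\star}-2H=\sum_sq^\star(s)\bigl(\widetilde V_k(s)-y_k(s,a^\star(s))\bigr).\tag{6}$$
The inactive states contribute at most $3H\sum_{s\notin\mathcal X}q^\star(s)\le3H^2p_{\rm out}$.

**One active state.** Let $s_h$ be active, and let $t_k(z)\le k$ be the last episode in which $z$ was renewed. Define
$$F_h=\mathbb 1\bigl[\max_{i\ge h}W(s_i)>k-t_k(z_h)\bigr].$$
We claim that
$$G_h\le o_k(z_h)Y_h+3HF_h.\tag{7}$$
If $h^\dagger\le H$ and the anchor of $z_h$ has changed within the current block of $s_{h^\dagger}$, then $F_h=1$ and (7) holds. Suppose not. If $z_h$ is closed, then $G_h=0$. If $z_h$ is open, then either $G_h=Y_h$, or a later anchor has changed and $G_h=G_{h+1}=3H\le Y_h$. This proves (7).

Let $f_k(s)$ be the mean of $F_h$ over a trajectory of $\pi_k$ started at $s$. For a sign $\sigma$, define
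$$e_k^\sigma(z)=\sigma\,o_k(z)\bigl(y_k(z)-x_k(z)\bigr)-\bigl(1-o_k(z)\bigr)\in[-B,B].$$
By the definition of $g_k$, we have $o_ky_k=g_k+e_k^+$. We also have $y_k\ge g_k-e_k^-$: this is an equality for open pairs, and reads $y_k\ge2$ for closed ones. Taking means in (7), and dropping the argument $s$ on the right,
$$\widetilde V_k(s)-y_k(s,a^\star)\le\langle\pi_k,g_k\rangle-g_k(a^\star)+\langle\pi_k,e_k^+\rangle+e_k^-(a^\star)+3Hf_k(s).\tag{8}$$

**Summing up.** By (5), (6) and (8),
$$\mathcal R_K\le\text{LOCAL}+\text{BIAS}+\text{OPTIMISM}+\text{PENALTY}+3H^2Kp_{\rm out},$$
where
$$\begin{aligned}
\text{LOCAL}&=\sum_{s\in\mathcal X}q^\star(s)\sum_k\bigl(\langle\pi_k,g_k\rangle-g_k(a^\star)\bigr),&
\text{BIAS}&=\sum_{s\in\mathcal X}q^\star(s)\sum_k\bigl(\langle\pi_k,e_k^+\rangle+e_k^-(a^\star)\bigr),\\
\text{OPTIMISM}&=3eH\sum_{k,z}\mu_k(z)(1-o_k(z)),&
\text{PENALTY}&=3H\sum_{s\in\mathcal X}q^\star(s)\sum_kf_k(s).
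\end{aligned}$$
Note that $\sum_{s\in\mathcal X}q^\star(s)W(s)\le H\,\mathbb E_{\pi^\star}[\max_hW(s_h)]\le HT$. So Theorem 4.1(a) gives $\text{LOCAL}\le30\Gamma BHT=O(H^2\iota T)$.

For BIAS, we apply Lemma B.3 $A+1$ times at each active state. We use it with $\sigma=-$ and the point mass on each action. We also use it with $\sigma=+$ and a sequence $p_k$ that equals $\pi_k$, except that after a restart it keeps its last value until the block ends. This sequence is admissible by Theorem 4.1(c). It differs from $\pi_k$ in at most $\log_2K$ blocks, which costs at most $2BW(s)\log_2K$. Hence $\text{BIAS}\le4B\iota HT=O(H^2\iota T)$.

Lemmas B.4 and B.5 bound the other two terms as claimed. The total failure probability is at most $(2|\mathcal X|AK+|\mathcal X|(A+1))2^{-\iota}\le\delta$. None of the events used depends on $\pi^\star$, so the bound holds against adaptive adversaries. ∎

### B.3 Bounding BIAS

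Fix an active state $s$, write $W=W(s)$, and index its pairs by their actions. A sequence of $\mathcal F_{k-1}$-measurable distributions $p_k$ over the actions is *admissible* if, in every block and for every $a$, either $p_k(a)\equiv0$ or $\mathrm{TV}(\log p_k(a))\le\log2$.

**Lemma B.3.** *Fix a sign $\sigma$ and an admissible sequence. Except with probability $e^{-\iota}$, if (E2) holds, then $\sum_k\langle p_k,e_k^\sigma\rangle\le BW\iota$.*

*Proof.* If $a$ is open in episode $k$ with patience $\Lambda_k(a)$, let
$$w_k(a)=\frac{p_k(a)}{\max\{\mu_k(a),\,1/(2\Lambda_k(a))\}} .$$
Otherwise let $w_k(a)=0$. Put $X_k=\sigma\sum_aw_k(a)(x_{k+1}(a)-x_k(a))$. By Lemma B.1(iii),
$$\sigma\sum_{a\text{ open}}p_k(a)\bigl(y_k(a)-x_k(a)\bigr)\le\mathbb E_{k-1}X_k+B\sum_{a\text{ open}}p_k(a)\,\mathbb 1\Bigl[\mu_k(a)<\frac1{2\Lambda_k(a)}\Bigr].\tag{9}$$

At most one action at $s$ is accepted in an episode. An open pair has $2\Lambda_k(a)\le W$, since its closed period fits in the block. Hence
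$$|X_k|\le BW,\qquad\mathbb E_{k-1}X_k^2\le B^2\sum_aw_k(a)^2\mu_k(a)\le2B^2\sum_{a\text{ open}}p_k(a)\Lambda_k(a).$$
Let $\lambda=1/(BW)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the process $\exp\sum_k(\lambda\mathbb E_{k-1}X_k-\lambda X_k-\lambda^2\mathbb E_{k-1}X_k^2)$ is a supermartingale. So, except with probability $e^{-\iota}$,
$$\sum_k\mathbb E_{k-1}X_k\le\sum_kX_k+\frac{2B}W\sum_k\sum_{a\text{ open}}p_k(a)\Lambda_k(a)+BW\iota.\tag{10}$$

We now split the sums in (9) and (10) by action and open period. Fix $a$ and an open period $J$ with patience $\Lambda$. Let $\bar p$ be the value of $p_k(a)$ at the start of the block. Within the block, $p_k(a)\in[\bar p/2,2\bar p]$ and $\mathrm{TV}(p_k(a))\le2\bar p$.

By Lemma B.1(i), the factor $1/\max\{\mu_k(a),1/(2\Lambda)\}$ is non-decreasing on $J$, and it is at most $2\Lambda$. So on $J$ we have $w_k(a)\le4\bar p\Lambda$ and $\mathrm{TV}(w_k(a))\le8\bar p\Lambda$. The three contributions of $J$ are as follows.

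- Summation by parts, with $|x_k-B/2|\le B/2$, bounds its share of $\sum_kX_k$ by $\frac B2(4+4+8)\bar p\Lambda=8B\bar p\Lambda$.
- Since $|J|\le W$, its share of the second sum in (10) is at most $4B\bar p\Lambda$.
- By (E2), its share of the last term in (9) is at most $2\iota B\bar p\Lambda$.

These add up to at most $14\iota B\bar p\Lambda$. The closed period just before $J$ has $28\iota B\Lambda$ episodes, and each contributes at most $-\bar p/2$ to $\sum_k\langle p_k,e_k^\sigma\rangle$. This cancels the contribution of $J$. Only the term $BW\iota$ remains. ∎

### B.4 Bounding OPTIMISM

**Lemma B.4.** *On (E1), $\mathrm{OPTIMISM}=O\bigl(H^2\iota^3\sum_{s\in\mathcal X}AK/W(s)\bigr)$.*

*Proof.* Fix a pair and a block. Its first closed period has $\sum_k\mu_k\le28\iota B$.

A closed period with patience $\Lambda\ge2$ follows a run of $\Lambda/2$ episodes of the same block without acceptance. By (E1) and Lemma B.1(i), $\mu_k\le2\iota/\Lambda$ throughout this closed period. So it has $\sum_k\mu_k\le56\iota^2B$.

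A block has at most $1+\log_2K\le\iota$ phases, and state $s$ has at most $2K/W(s)$ blocks. Summing over all pairs and multiplying by $3eH$ gives the claim. ∎

### B.5 Bounding PENALTY

**Lemma B.5.** *On every sample path, $\mathrm{PENALTY}=O(H^4\iota^2T)$.*

*Proof.* Let $\tau_s(j)$ be the largest probability, over policies started at $s$, of meeting a state with $W>j$, counting $s$ itself. Since $\pi_k\le e\rho_k$,
$$f_k(s)\le e\sum_a\rho_k(s,a)\,\tau_s\bigl(k-t_k(s,a)\bigr).$$
Between two renewals of $(s,a)$, its anchor is constant and $k-t_k(s,a)$ takes each value at most once. Hence
$$\sum_kf_k(s)\le eM_s\sum_{j\ge0}\tau_s(j),$$
where $M_s$ is the renewal mass at $s$. By Theorem 4.1(b), $M_s=O(H^2\iota^2)$.

Fix $j$ and a layer $h$. By dynamic programming, one Markov policy attains $\tau_s(j)$ for all $s\in\mathcal S_h$ at once. Following $\pi^\star$ before layer $h$ and this policy afterwards shows that $\sum_{s\in\mathcal S_h}q^\star(s)\tau_s(j)\le\tau(j)$. Summing over $h$ and $j$ gives $\mathrm{PENALTY}\le3eH^2T\max_sM_s$. ∎

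### B.6 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* The term $n=1$ shows that $\Psi\ge\sqrt K$, and clearly $\Psi\le K$. So $W(s)\in[\sqrt K,K]$ on $\mathcal X$.

If $m(n)K>\Psi$, the definition of $\Psi$ forces $n\,m(n)AK\le\Psi^2$, and hence $n<\Psi/A\le K$. Therefore $|\mathcal X|\le HK$ and
$$\sum_{s\in\mathcal X}\frac{AK}{W(s)}\le H\sum_{n:\,m(n)K>\Psi}\frac{AK\,m(n)}\Psi\le H\sum_{n\le K}\frac\Psi n\le H\Psi(1+\log K).$$

Applying the envelope to the smallest $n$ with $m(n)K\le\Psi$ gives $p_{\rm out}\le\Psi/K$.

For $j\ge1$, $W(s)>j$ implies $m(|s|)<\Psi/j$. Applying the envelope to the smallest such label gives $\tau(j)\le\Psi/j$. As $\tau(j)=0$ for $j\ge K$, we have $T\le1+\Psi(1+\log K)$. Theorem 5.1 now gives the result. ∎

*Proof of Corollary 5.3.* The visitation probabilities of all policies form a convex set. The maximizer $\bar q$ is positive, because the square root has infinite slope at $0$. First-order optimality gives $\sum_sq(s)/\sqrt{\bar q(s)}\le\Phi$ for every $q$ in this set.

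Let $\mathcal X=\{s:\bar q(s)\ge A/K\}$, so that $|\mathcal X|\le HK$, and let $W(s)=\lceil\sqrt{AK/\bar q(s)}\rceil$. If $\mathcal X$ is empty, then $K<A$ and the claim is trivial. Otherwise, Markov's inequality gives $\tau(j)\le\Phi\sqrt{AK}/j$ and $p_{\rm out}\le\Phi\sqrt{AK}/K$. Also $\sum_{s\in\mathcal X}AK/W(s)\le\Phi\sqrt{AK}$. Apply Theorem 5.1. ∎

### B.7 Proof of Theorem 5.4

We run the bandit argument of Auer et al. (2002) at each state. Let $n$ attain the maximum in $\Psi$.

Whatever the action, the initial state leads with probability $m(n)$ to a uniform label in $\{1,\dots,n\}$, and otherwise to label $1$. All later states have label $1$. Since $m$ is non-increasing, it is an envelope of this transition. Each state $i\le n$ of the second layer is visited with probability $q_i\ge m(n)/n$.

Give each such state an independent uniform good action, and let $\Delta_i=\frac16\min\{1,\sqrt{A/(q_iK)}\}$. Its losses are independent Bernoulli variables drawn in advance, with mean $\frac12-\Delta_i$ for the good action and $\frac12$ for the others. All other losses are zero.

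Fix $i$ and the good actions of the other states. Let $\mathbb P_a$ be the law of the agent's history when $a$ is good at $i$, and $\mathbb P_0$ the law when no action is. Let $N_a$ be the number of plays of $(i,a)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_a)=-\tfrac12\log(1-4\Delta_i^2)\,\mathbb E_{\mathbb P_0}N_a\le4\Delta_i^2\,\mathbb E_{\mathbb P_0}N_a .$$
Since $\sum_a\mathbb E_{\mathbb P_0}N_a=q_iK$, Pinsker's and Jensen's inequalities give, for every $k$,
$$\frac1A\sum_a\mathbb E_{\mathbb P_a}[\pi_k(a\mid i)]\le\frac1A+\sqrt{\frac{2\Delta_i^2q_iK}A}\le\frac34 .$$
The expected regret against the policy that takes the good actions is therefore at least
$$\sum_{i\le n}\frac{Kq_i\Delta_i}4=\frac1{24}\sum_{i\le n}\min\bigl\{Kq_i,\sqrt{AKq_i}\bigr\}\ge\frac\Psi{24}.$$
Some realization of the losses attains at least this average. ∎
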